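# A Short Proof That Finding the Symmetries of Tabular POMDPs and POSGs Is GI-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang and Kim showed that computing generators of the symmetry group of a Partially Observable Stochastic Game (POSG), given by explicit tables, is polynomial-time Turing equivalent to graph isomorphism (GI). The same holds for Partially Observable Markov Decision Processes (POMDPs).

This paper gives a shorter proof, in which both reductions rest on one identity: the image of a set is the set of images of its members. For the upper bound, we write each table entry as a set and take membership as the only edge relation. For the lower bound, we use an incidence matrix as the reward table and decide GI with one query. The only outside fact is the classical computation of graph automorphism generators from a GI oracle. The original proof needs it too, and we prove it in the appendix.

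*Key words:* POMDP, POSG, Symmetry, Graph Isomorphism

## 1. Introduction

POMDPs and POSGs describe one or several agents acting on a state that they cannot see. A symmetry of such a model renames its states, actions, observations and agents without changing any probability or reward. A planner that knows the symmetries can skip repeated work, so it is natural to ask how hard they are to find.

Narayanamurthy and Ravindran [6] proved that this problem is GI-complete for fully observable MDPs, and Kim [3] expressed the POMDP problem in terms of graph automorphisms. Kang and Kim [2, Theorem 5 and Corollary 2] then proved GI-completeness for POSGs and POMDPs. They encode a POSG as a colored graph, using agent vertices to record who owns each action and observation, and a second copy of the states to orient transitions. In the other direction they turn a graph into its random walk. Both directions then appeal to the GI-completeness of computing automorphism generators [1, 4].

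Two later works treat narrower models. Tewolde et al. [9] prove the corresponding result for normal-form games. They use an edge-labeled graph on players, actions and action profiles, and obtain hardness by placing a graph in the payoffs. Our row vertices are the analogue of their profile vertices, and our lower bound also uses payoffs. Zubia and Jansen [10, Lemma 20] show that deciding permutation equivalence of hidden Markov models is GI-complete. The first work has no states or observations, and the second has no actions or agents.

Our general tools are also known. Reductions from relational structures to graphs go back at least to Miller [5]. Treating an object as a nested finite set and representing it by its membership graph is standard; see Schweitzer and Wiebking [8] and Neuen [7]. Testing isomorphism by asking whether a generator exchanges two halves of a structure is classical [1, 4].

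In this paper, we contribute two encodings for which the verification takes only a few lines. The main step is to represent an agent by the set of its own actions and observations, and to put that set inside its reward entries. Preserving the reward entries then forces the agents to be permuted consistently. The theorem itself remains that of Kang and Kim, with any number of agents, individual rewards, and both inter-agent and intra-agent symmetries.

## 2. Formal Models: POMDPs and POSGs

We begin with the models and their representation. A POSG $M$ has agents $I=\{1,\dots,n\}$, states $S$, an initial distribution $b_0$, and, for each agent $i$, actions $A_i$ and observations $Z_i$. These sets are finite and nonempty. After renaming, $S$, the $A_i$ and the $Z_i$ are pairwise disjoint. We write $X$ for their union and call its elements *points*.

By disjointness, we may regard a joint action $\vec a$ as the set $\{a_1,\dots,a_n\}$, with one member from each $A_i$. We treat a joint observation $\vec z$ in the same way.

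The model has three tables:

- transition probabilities $T(s,\vec a,s')$,
- observation probabilities $O(s,\vec a,\vec z)$,
- rewards $R_i(s,\vec a)$.

The input lists all points and all table entries, and its numbers are rational. This is the representation for which the reduction in [2], which creates a vertex for each entry, runs in polynomial time. A POMDP is the case $n=1$.

## 3. Symmetries in POMDPs and POSGs

This section states the problem. The following is Definition 2 of [2], with its component bijections combined into a single permutation.

**Definition 1.** *A* symmetry *of $M$ is a permutation $\phi$ of $X$ with the following properties.*

*(i) $\phi(S)=S$, and there is a permutation $\phi_I$ of $I$ such that $\phi(A_i)=A_{\phi_I(i)}$ and $\phi(Z_i)=Z_{\phi_I(i)}$ for all $i$.*

*(ii) For all $s,s',\vec a,\vec z$ and $i$,*

$$
\begin{aligned}
T(s,\vec a,s')&=T(\phi(s),\phi(\vec a),\phi(s')),\\
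O(s,\vec a,\vec z)&=O(\phi(s),\phi(\vec a),\phi(\vec z)),\\
R_i(s,\vec a)&=R_{\phi_I(i)}(\phi(s),\phi(\vec a)).
\end{aligned}
$$

The permutation $\phi_I$ is determined by $\phi$. The image $\phi(\vec a)$ of the set $\vec a$ is the joint action in which agent $\phi_I(i)$ plays $\phi(a_i)$.

The definition in [2] places no condition on $b_0$, whereas the graph encoding there enforces $b_0(\phi(s))=b_0(s)$. We prove the theorem under both conventions.

The symmetries form a group, which may be exponentially large. PSYMM is the problem of computing a generating set for it. GI is the problem of deciding whether two finite simple undirected graphs are isomorphic. A problem is *GI-complete* if it and GI can each be solved in polynomial time with an oracle for the other.

## 4. Symmetry Discovery in the Models

We give one encoding and one lemma for each direction, and then combine them. Throughout, automorphisms of a vertex-colored graph must preserve every color.

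### 4.1. Graph Encoding of a POSG

In this subsection, points are treated as atoms, so they have no members.

**Definition 2.** *The undirected graph $G_M$ has three layers of vertices. From lowest to highest, they are:*

- *the points, each colored "state", "action" or "observation" according to its kind;*
- *the* rows *$r=\{s\}\cup\vec a$, one for each pair $(s,\vec a)$, all colored "row";*
- *the* cells*, one for each table entry, formed from the row $r=\{s\}\cup\vec a$ and colored by numbers as follows.*

| Cell | Color |
|---|---|
| $\{r\}\cup\{s'\}$ | $T(s,\vec a,s')$ |
| $\{r\}\cup\vec z$ | $O(s,\vec a,\vec z)$ |
| $\{r\}\cup A_i\cup Z_i$ | $R_i(s,\vec a)$ |

*Two vertices are adjacent when one is a member of the other.*

Different entries give different cells. Indeed, the unique row in a cell determines $(s,\vec a)$, and the remaining members determine the table and the last index.

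**Lemma 1.** *Restriction to $X$ is an isomorphism from the automorphism group of $G_M$ onto the symmetry group of $M$.*

*Proof.* Extend any permutation $\phi$ of $X$ first to rows and then to cells by the rule

$$
\phi(v)=\{\phi(u):u\in v\}. \tag{1}
$$

Suppose that $\phi$ satisfies (i). Then its extension permutes the rows, and it sends the cell of each left-hand side in (ii) to the cell of the corresponding right-hand side. It therefore permutes the vertices and preserves membership, and it preserves colors exactly when (ii) holds. In particular, every symmetry extends to an automorphism.

Conversely, let $g$ be an automorphism. The colors force it to preserve each layer. The members of a row or cell are exactly its neighbors in lower layers, so $g$ obeys (1). Thus $g$ is the extension of its restriction $\phi$ to $X$, and is determined by it.

The cells having an action as a member are exactly the reward cells. Hence $g$ permutes the reward cells, and so $\phi$ permutes the sets $A_i\cup Z_i$. Since $\phi$ also preserves the kind of each point, it satisfies (i). By the first paragraph, it satisfies (ii). □

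### 4.2. POMDP Encoding of a Pair of Graphs

Let $H_1=(V_1,E_1)$ and $H_2=(V_2,E_2)$ be graphs on disjoint nonempty vertex sets, with edges regarded as two-element sets. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Definition 3.** *The POMDP $M_{H_1,H_2}$ has states $S=V_1\cup V_2$, actions $A=E_1\cup E_2\cup\{\varnothing\}$, observations $Z=\{z_1,z_2\}$, uniform $b_0$, and tables*

$$
T(s,a,s')=[s=s'],\qquad O(s,a,z_k)=[s\in V_k],\qquad R(s,a)=[s\in a].
$$

The action $\varnothing$ serves only to keep $A$ nonempty.

**Lemma 2.** *$H_1$ and $H_2$ are isomorphic if and only if some symmetry of $M_{H_1,H_2}$ exchanges $z_1$ and $z_2$.*

*Proof.* Let $\phi$ permute $S$, permute $A$, and exchange $z_1$ and $z_2$. The equation for $T$ always holds. The equation for $O$ says that $\phi$ exchanges $V_1$ and $V_2$. The equation for $R$ says that $\phi(a)=\{\phi(s):s\in a\}$, which is (1) again.

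A symmetry exchanging the observations therefore amounts to a permutation of $V_1\cup V_2$ that exchanges $V_1$ with $V_2$ and permutes the edges. Any such permutation restricts to an isomorphism $H_1\to H_2$. Conversely, any isomorphism $f$ gives such a permutation, namely $f\cup f^{-1}$. □

### 4.3. Computational Complexity

We use one classical fact about graphs, which is proved in the Appendix.

**Fact** (Mathon [4]). *With a GI oracle, generators of the automorphism group of a vertex-colored graph can be computed in polynomial time.*

**Theorem 1** (Kang and Kim [2]). *For POSGs given by explicit rational tables, PSYMM is GI-complete, whether or not symmetries are required to preserve $b_0$.*

*Proof.* If $M$ has $m$ table entries, then $G_M$ has at most $|X|+2m$ vertices and can be built in polynomial time. Compute generators of its automorphism group by the Fact. By Lemma 1, their restrictions to $X$ generate the symmetry group of $M$. If $b_0$ must be preserved, first append $b_0(s)$ to the color of each state $s$. This retains exactly the automorphisms that preserve $b_0$.

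Conversely, given $H_1$ and $H_2$, build $M_{H_1,H_2}$ in polynomial time and ask for generators of its symmetry group. The two conventions agree here because $b_0$ is uniform. Some symmetry moves $z_1$ if and only if some generator does. By Lemma 2, inspecting the generators decides whether the graphs are isomorphic. □

The upper bound allows any number of agents, and the lower bound uses only one. This gives the single-agent result as well.

**Corollary 1.** *For POMDPs given by explicit rational tables, PSYMM is GI-complete under either convention on $b_0$.*

**Remark.** The hard instances of [2] have a single action and a single observation. That restriction is not part of the theorem, but the same generator test gives it.

Keep $S$ and $b_0$, take one action, one observation and zero rewards, and let $\varepsilon=1/(2|S|)$. Move from $u$ to $v\ne u$ with probability $2\varepsilon$ if they are adjacent, $\varepsilon$ if they are nonadjacent vertices of the same graph, and $0$ otherwise. As in [10], put the remaining probability on the diagonal. The off-diagonal entries determine the diagonal, so the symmetries are the permutations preserving adjacency and the partition $\{V_1,V_2\}$. The graphs are isomorphic exactly when some generator exchanges the two parts.

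### 4.4. Comparison with Earlier Proofs

Table 1 lists the steps of the original proof and what replaces them. The rows are the only kind of vertex that we add.

| Step | Kang and Kim [2] | This paper |
|---|---|---|
| Defining edges | Seven rules | One rule, membership |
| Permuting agents consistently | Agent vertices and ownership edges | Follows from the reward cells |
| Distinguishing $s$ from $s'$ | A second copy of $S$, matched to the first | $s$ is in the row and $s'$ is in the cell |
| Keeping the tables apart | Separate colors for each table | Automatic |
| Locating the image of an entry | Tracking tuples, with an argument by contradiction | Equation (1) |
| Encoding a graph | A random walk, with degrees and a case for isolated vertices | Three indicator functions |
| Reaching GI in the lower bound | Cited hardness of automorphism generators | Direct, with one query |

Table 1: The steps of the two proofs.

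The arguments for the narrower models in [9, 10] pass through edge-labeled graphs, so they need a further reduction to remove the edge labels. A route through general nested objects [7, 8] would still need an encoding of the POSG, followed by a general construction handling tuples and arbitrary depth. Definition 2 produces a simple undirected vertex-colored graph directly.

## 5. Conclusion

We have reproved the GI-completeness of finding symmetry generators for explicitly tabulated POSGs and POMDPs. When joint actions, agents and table entries are written as sets, one identity determines how a graph automorphism acts on all of them. Read as a condition on rewards, the same identity gives the lower bound. Lemma 1 also retains the exact correspondence between model symmetries and graph automorphisms, so $G_M$ can replace the original encoding as the input to an automorphism solver.

## Appendix

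We include the standard proof of the Fact (see [1, 4]), so that Theorem 1 depends on no citation.

*Removing colors.* Given two vertex-colored graphs, number the colors occurring in either of them $1,2,\dots$, and attach $j+1$ new leaves to every vertex of color $j$. The old vertices are now exactly those of degree at least two, and the number of adjacent leaves determines the color. The resulting uncolored graphs are therefore isomorphic exactly when the colored graphs are. So the oracle also decides colored isomorphism.

*Extending a partial map.* Let $G$ be a colored graph with vertices $v_1,\dots,v_N$, and let $w_1,\dots,w_k$ be distinct vertices. Take two copies of $G$. For each $j\le k$, append the label $j$ to the color of $v_j$ in the first copy and to the color of $w_j$ in the second. The copies are isomorphic exactly when some automorphism sends $v_j$ to $w_j$ for all $j\le k$. If one exists, we find one by testing each candidate for $w_{k+1}$, then for $w_{k+2}$, and so on. This takes $O(N^2)$ queries.

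*Collecting generators.* For each pair $k\le l$, find an automorphism $g_{k,l}$ that fixes $v_1,\dots,v_{k-1}$ and sends $v_k$ to $v_l$, if there is one. Suppose an automorphism $g$ fixes $v_1,\dots,v_{k-1}$. Then $g(v_k)=v_l$ for some $l\ge k$, so $g_{k,l}$ exists and $g_{k,l}^{-1}\circ g$ fixes $v_1,\dots,v_k$. Applying this step for $k=1,\dots,N$ reduces any automorphism to the identity. Hence the at most $N^2$ automorphisms $g_{k,l}$ generate the group. □
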